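# $P_1$ finite element methods on locally uniform meshes for a state constrained elliptic optimal control problem: the orders $7/6$ and $9/7$ for contact along a curved hypersurface

Claude

*Autonomous unpublished manuscript*

We study two $P_1$ finite element methods for an elliptic distributed optimal control problem with pointwise state constraints, on meshes that are translation invariant near the contact set. Suppose the domain is convex and the state touches the bound nondegenerately along a smooth closed curve or surface with nonvanishing Gaussian curvature. We prove that the $L_2$ error of the control then has the exact order $h^{7/6}$ in two dimensions and $h^{9/7}$ in three dimensions. If the contact set is instead the closure of a smooth domain, the error is $O(h^{3/2})$. Without any assumption on the contact set, and without convexity, it is $o(h)$ for almost every orientation of the mesh.

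**Keywords:** elliptic distributed optimal control problems; pointwise state constraints; $P_1$ finite element; mass lumping; lower bounds; lattice points.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded Lipschitz polygon or polyhedron. We are given $\beta>0$, $y_d\in L_\infty(\Omega)$, $g\in H^4(\Omega)$ and $\psi\in C^4(\bar\Omega)$ with $\psi>g$ on $\partial\Omega$. The optimal control problem (cf. Casas, 1986) is to minimize
$$
\tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2\tag{1.1}
$$
over all $(y,u)\in H^1(\Omega)\times L_2(\Omega)$ such that
$$
-\Delta y=u\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega,\qquad y\le\psi\ \text{ in }\Omega .\tag{1.2}
$$
Here $\|\cdot\|$ and $(\cdot,\cdot)$ denote the $L_2$ norm and inner product. We write $(\bar y,\bar u)$ for the solution, $w=\psi-\bar y$ for the gap, and $\mathfrak C=\{w=0\}$ for the contact set, which we assume to be nonempty.

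For $P_1$ elements with the constraint imposed at the vertices, Deckelnick & Hinze (2007) and Meyer (2008) obtained the order $h^{2-d/2-\epsilon}$ for the control in problems of this type. Casas *et al.* (2014) improved this to $h|\ln h|$. Brenner *et al.* (2020) treated general polyhedral domains, added a mass lumped method, and proved the bound $|\ln h|^{1/2}h+h^\tau$, where $\tau\in(\frac12,1]$ reflects the singularities at $\partial\Omega$. Other methods are surveyed in Brenner (2020). Higher orders are known in special situations with finitely many controls (Merino *et al.*, 2011), and for the state when the constraints are finite in number or only weakly active (Neitzel & Wollner, 2018).

In the experiments of Brenner *et al.* (2020) the control converges with order $h^{3/2}$. Those authors relate this to the regularity $\bar u\in H^{3/2-\epsilon}(\Omega)$, and they suggest that their estimate can be improved when the free boundary is smooth and the solution is more regular.

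In this paper we determine the true order for both of their methods, on meshes that are translation invariant near $\mathfrak C$. Regularity alone does not decide it. Let
$$
\gamma=\tfrac76\quad(d=2),\qquad\gamma=\tfrac97\quad(d=3).\tag{1.3}
$$

1. Suppose $\mathfrak C$ is a smooth closed hypersurface with nonvanishing Gaussian curvature. Suppose also that at some point of $\mathfrak C$ the gap grows quadratically and the multiplier has positive density. If $2\tau>\gamma$ (for example, if $\Omega$ is convex), then
$$
ch^\gamma\le\|\bar u-\bar u_h\|\le Ch^\gamma
$$
for every position and orientation of the mesh (Theorem 6.3). The same orders occur if the state equation is solved exactly and only the constraint is discretized (Theorem 6.4).

2. Suppose only that $\bar y\in W^{3,\infty}_{\rm loc}(\Omega)$. Then the error is $O(h^\gamma+h^{2\tau})$ in mean square over the orientations of the mesh. If $\mathfrak C$ is the closure of its interior, the error is $O(h^{3/2}+h^{2\tau})$ for every orientation (Theorem 5.3).

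3. With no assumption on $\mathfrak C$ and no additional regularity, the error is $o(h)$ for almost every orientation (Theorem 5.2).

The exponents (1.3) come from the geometry of numbers. The discrete multiplier is supported on vertices. Moving a surface measure to vertices at tangential distance $r$ and normal distance $s$ costs about $r^3+s^2$. Hence the error depends on whether tangential ellipsoids of radius $r$ and thickness $r^{3/2}$ contain vertices. In two dimensions the main contribution comes from short arcs where the normal is almost rational. In three dimensions it comes from a fixed fraction of the surface.

We follow Brenner & Sung (2017) and Brenner *et al.* (2020) in reducing the error to an integral against the multiplier. Problems in which only the constraint is discretized appear in Brenner *et al.* (2012), in Neitzel & Wollner (2018), and in semi-infinite programming (Still, 2001). Sorting the points of a hypersurface by arithmetic properties of the normal is an idea from homogenization; see Gérard-Varet & Masmoudi (2012) and, for second order thin obstacle problems, Lee *et al.* (2013) and Karakhanyan & Strömqvist (2016). To our knowledge this effect has not previously been identified for state constraints.

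Sections 2 and 3 describe the continuous and discrete problems, and Section 4 contains the tools. Upper bounds are proved in Section 5 and lower bounds in Section 6. Examples and final comments follow in Sections 7 and 8.

The positive constants $c$ and $C$ do not depend on $h$, and all estimates are asserted for sufficiently small $h$. The ball $B(x,r)$ is closed.

## 2. The continuous problem

Let $\mathring E=\{z\in H^1_0(\Omega):\Delta z\in L_2(\Omega)\}$. This space embeds in $H^{1+\alpha}(\Omega)$ for some $\alpha\in(\frac12,1]$, with $\alpha=1$ if $\Omega$ is convex.

We use the following facts from Brenner *et al.* (2020, Section 2), which rest on Frehse (1971, 1973). The set $\mathfrak C$ is a compact subset of $\Omega$, and
$$
\bar y\in C(\bar\Omega)\cap H^3_{\rm loc}(\Omega)\cap W^{2,\infty}_{\rm loc}(\Omega),\qquad \bar u=-\Delta\bar y\in H_0^1(\Omega).\tag{2.1}
$$
There is a finite nonnegative measure $\lambda\in H^{-1}(\Omega)$, supported in $\mathfrak C$, such that
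$$
\beta(\nabla\bar u,\nabla v)+(\bar y-y_d,v)+\int v\,d\lambda=0\qquad\forall v\in H_0^1(\Omega)\cap C(\bar\Omega).\tag{2.2}
$$
For a feasible pair these conditions are also sufficient for optimality. Since $w\ge0$, both $w$ and $\nabla w$ vanish on $\mathfrak C$.

### 2.1 The gap at contact points

**LEMMA 2.1** For $\lambda$-almost every $x$ there is a singular positive semidefinite matrix $A(x)$, Borel measurable in $x$, such that
$$
w(x+z)=\tfrac12A(x)z\cdot z+o(|z|^2).\tag{2.3}
$$

*Proof.* An $H^1_{\rm loc}$ function has Lebesgue points outside a set of zero $H^1$ capacity (Adams & Hedberg, 1996, Section 6.2), and a nonnegative measure in $H^{-1}$ vanishes on such sets. Let $x\in\mathfrak C$ be a Lebesgue point of $D^2w$, with value $A(x)$.

The functions $r^{-2}w(x+r\,\cdot)$ are bounded in $W^{2,\infty}$ of the unit ball and vanish at $0$ together with their gradients. Their Hessians tend to $A(x)$ in $L_1$ as $r\to0$. The Arzelà–Ascoli theorem gives (2.3), and $A(x)\ge0$ because $w\ge0$.

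If $A(x)$ is nonsingular, then $x$ is isolated in $\mathfrak C$. There are at most countably many such points, and $\lambda$ has no atoms. $\square$

Some of our results require the regularity
$$
\bar y\in W^{3,\infty}_{\rm loc}(\Omega).\tag{R}
$$
Under (R) we set $\kappa=\Delta w$ on $\mathfrak C$ and $\mathfrak C_+=\{x\in\mathfrak C:\kappa(x)>0\}$. Note that $D^2w=0$ on $\mathfrak C\setminus\mathfrak C_+$, and that this set contains the closure of the interior of $\mathfrak C$.

**LEMMA 2.2** Under (R) we have
$$
\lambda(B(x,r))\le Cr^{d-1}\qquad\forall x\in\mathfrak C,\ r>0.\tag{2.4}
$$
Moreover, for $\lambda$-almost every $x\in\mathfrak C_+$ there is a unit vector $n(x)$ such that
$$
\big|w(x+z)-\tfrac12\kappa(x)(n(x)\cdot z)^2\big|\le C|z|^3\tag{2.5}
$$
for small $|z|$, uniformly in $x$.

*Proof.* To obtain (2.4), test (2.2) with a nonnegative cut-off function that equals $1$ on $B(x,r)$, is supported in $B(x,2r)$, and has gradient $O(1/r)$.

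Near a point of $\mathfrak C$ where $D^2w$ has rank at least $2$, the implicit function theorem places $\{\nabla w=0\}$ inside a $C^1$ manifold of dimension $d-2$. Such a manifold is $\lambda$-null by (2.4). Hence $D^2w$ has rank one $\lambda$-almost everywhere on $\mathfrak C_+$, and (2.5) is Taylor's formula. $\square$

### 2.2 Smooth free boundaries

We say that the free boundary is smooth if
$$
\partial\mathfrak C\text{ is a compact }C^\infty\text{ hypersurface without boundary.}\tag{S}
$$
Each component of $\partial\mathfrak C$ then either borders the interior of $\mathfrak C$ on one side, or has $w>0$ on both sides. We denote by $\Gamma$ the union of the components of the second kind. For $d=2$, Gaussian curvature means curvature.

**LEMMA 2.3** Condition (S) implies (R) and $\mathfrak C_+\subset\Gamma$. The estimate (2.5) holds at every $x\in\Gamma$, with $n(x)$ the unit normal. On $\Gamma$ we have $\lambda=\rho\,dS$ for a continuous function $\rho\ge0$.

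*Proof.* By (2.2),
$$
\beta\Delta^2w=\beta\Delta^2\psi+\bar y-y_d+\lambda .\tag{2.6}
$$
Thus $\Delta^2w$ is bounded in $\Omega\setminus\mathfrak C$, and $w$ has zero Dirichlet data $w=\partial_nw=0$ on $\partial\mathfrak C$. Local regularity for the biharmonic Dirichlet problem (Agmon *et al.*, 1959) gives $w\in W^{4,q}$ for all $q<\infty$, locally in $\Omega\setminus\mathfrak C$ and up to $\partial\mathfrak C$ from each side. So $w$ is $C^3$ up to $\partial\mathfrak C$ from each side, and (R) follows from $w\in H^3_{\rm loc}(\Omega)$.

The set $\mathfrak C\setminus\Gamma$ is the closure of the interior of $\mathfrak C$, so $\mathfrak C_+\subset\Gamma$. Differentiating $\nabla w=0$ along $\Gamma$ gives $D^2w=\kappa\,n\otimes n$ there. Finally, (2.6) shows that $\rho$ is $\beta$ times the jump of $\partial_n\Delta w$. $\square$

## 3. The discrete problems

### 3.1 Locally uniform meshes

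Let $\mathcal T$ be a simplicial triangulation of $\mathbb R^d$ whose vertices form a lattice $\Lambda_0$ and which is invariant under translation by $\Lambda_0$. We scale it so that its elements have diameter at most $1$. The three-direction mesh and the Kuhn triangulation are examples.

Fix an open set $G$ with $\mathfrak C\subset G\Subset\Omega$, and an *orientation* $Q\in SO(d)$. We consider shape-regular triangulations $\mathcal T_h$ of $\Omega$, of mesh size comparable to $h$, with two properties.

- The elements of $\mathcal T_h$ that meet $G$ are those of $b_h+hQ\mathcal T$ that meet $G$. The shift $b_h\in\mathbb R^d$ is arbitrary.
- Either $\mathcal T_h$ is quasi-uniform, and we put $\tau=\alpha$; or $d=2$ and $\mathcal T_h$ is graded at the reentrant corners as in Brenner *et al.* (2020, Section 4), and we put $\tau=1$.

These assumptions are in force from now on. We write $\Lambda=Q\Lambda_0$ and denote the dual lattice by $\Lambda^*=\{k:k\cdot\Lambda\subset\mathbb Z\}$.

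### 3.2 $P_1$ finite element methods

Let $V_h$ be the continuous $P_1$ space on $\mathcal T_h$, with nodal basis $\{\varphi_p\}$ and nodal interpolation operator $I_h$, and let $\mathring V_h=V_h\cap H_0^1(\Omega)$. The symbol $\langle\cdot,\cdot\rangle$ stands for $(\cdot,\cdot)$ in the first method, and for
$$
(v,z)_h=\sum_pv(p)z(p)\int_\Omega\varphi_p\,dx
$$
in the second. In both cases it is uniformly equivalent to $(\cdot,\cdot)$ on $V_h$, and (Thomée, 2006, Chapter 15)
$$
|\langle v,z\rangle-(v,z)|\le Ch^2|v|_{H^1(\Omega)}|z|_{H^1(\Omega)}\qquad\forall v,z\in V_h.\tag{3.1}
$$

Define $L_h:V_h\to\mathring V_h$ by $\langle L_hy,v\rangle=-(\nabla y,\nabla v)$ for all $v\in\mathring V_h$, and put
$$
a_h(y,v)=(y,v)+\beta\langle L_hy,L_hv\rangle,\qquad\|v\|_h^2=a_h(v,v).
$$
By the Poincaré inequality we have the uniform equivalences
$$
\|v\|_h\approx\|L_hv\|\approx\sup_{0\ne z\in\mathring V_h}\frac{(\nabla v,\nabla z)}{\|z\|}\qquad\forall v\in\mathring V_h.\tag{3.2}
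$$

Let $K_h=\{y\in I_hg+\mathring V_h:y\le I_h\psi\}$. The discrete state is the unique $\bar y_h\in K_h$ such that
$$
a_h(\bar y_h,y-\bar y_h)\ge(y_d,y-\bar y_h)\qquad\forall y\in K_h,\tag{3.3}
$$
and the discrete control is $\bar u_h=-L_h\bar y_h$. These are the two methods of Brenner *et al.* (2020), and everything below applies to both. A vertex $p$ is *active* if $\bar y_h(p)=\psi(p)$. We write
$$
\mathcal E_h=\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|.
$$

## 4. Preliminary estimates

Let $R_h$ be the Ritz projection onto $\mathring V_h$; the Ritz approximation $R_h\bar y$ is taken in $I_hg+\mathring V_h$. The following estimates are standard (cf. Brenner *et al.*, 2020, Section 4, and Nitsche & Schatz, 1974). For $z\in\mathring E$, $G'\Subset G$, $v\in\mathring V_h$ and $\phi\in C_c^\infty(G)$,
$$
\|z-R_hz\|\le Ch^{2\tau}\|\Delta z\|,\tag{4.1}
$$
$$
\|z\|_{H^2(G)}+h^{-1}|z-R_hz|_{H^1(G')}\le C\|\Delta z\|,\tag{4.2}
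$$
$$
\|\bar y-R_h\bar y\|+\|\bar y-I_h\bar y\|\le Ch^{2\tau},\qquad\|\bar y-R_h\bar y\|_{L_\infty(\Omega)}\to0,\tag{4.3}
$$
$$
\|v\|_{L_\infty(\Omega)}\le Ch^{-1/2}|v|_{H^1(\Omega)},\qquad\|I_h\phi\|_h\le C|\phi|_{H^2(\Omega)}.\tag{4.4}
$$

Fix an open set $G_0$ with $\mathfrak C\subset G_0\Subset G$. Fix also $\chi_0,\chi_1,\chi_2\in C_c^\infty(G)$ such that $\chi_0=1$ on $G_0$ and $\chi_{i+1}=1$ near $\operatorname{supp}\chi_i$.

### 4.1 Consequences of translation invariance

The next lemma is a classical superconvergence argument (cf. Wahlbin, 1995). Let $A_{pq}=(\nabla\varphi_p,\nabla\varphi_q)$ and $M_{pq}=(\varphi_p,\varphi_q)$.

**LEMMA 4.1** If $v\in\mathring V_h$ vanishes at all vertices outside $\operatorname{supp}\chi_1$, then
$$
|(\nabla(I_hf-f),\nabla v)|\le Ch^{m-2}|f|_{H^m(G)}\|v\|\qquad(m=3,4),\tag{4.5}
$$
$$
|(I_hf,v)-\langle I_hf,v\rangle|\le Ch^2|f|_{H^2(G)}\|v\|.\tag{4.6}
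$$

*Proof.* We may compute on the infinite mesh $b_h+hQ\mathcal T$. Symmetry and translation invariance give $A_{p,p+z}=A_{p,p-z}$ and $M_{p,p+z}=M_{p,p-z}$.

Let $\ell_p(f)=(\nabla(I_hf-f),\nabla\varphi_p)$. If $f$ is a polynomial of degree at most $2$, then $I_hf-f$ is periodic. So $\ell_p(f)$ is the integral of $\nabla(I_hf-f)\cdot\nabla\sum_q\varphi_q=0$ over a period cell. If $f$ is a homogeneous cubic in $x-p$, then
$$
\ell_p(f)=\sum_qA_{pq}f(q)+\sum_qM_{pq}\Delta f(q)=0,
$$
because $f$ and $\Delta f$ are odd about $p$. The Bramble–Hilbert lemma now gives $|\ell_p(f)|\le Ch^{m-2+d/2}|f|_{H^m(B(p,h))}$. Multiplying by $|v(p)|$ and summing proves (4.5).

Similarly, $(I_hf,\varphi_p)-(I_hf,\varphi_p)_h=\sum_qM_{pq}(f(q)-f(p))$ vanishes for affine $f$, which gives (4.6). $\square$

### 4.2 A discrete comparison function

Let $f^h$ be the convolution of $f$ with a standard radial mollifier of radius $h$. Put $Y=\chi_2\bar y\in H^3(\mathbb R^d)$ and
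$$
\vartheta_h=\|Y-Y^h\|_{H^3(\mathbb R^d)}+h\|Y^h\|_{H^4(\mathbb R^d)},\qquad\varepsilon_h=h\vartheta_h+h^{2\tau}.
$$
We have $\|f-f^h\|_{H^2}\le Ch^{m-2}\|f\|_{H^m}$ for $m=3,4$. Applying this to the two terms of $Y=(Y-Y^h)+Y^h$, we find
$$
\|Y-Y^h\|_{H^2(\mathbb R^d)}\le Ch\vartheta_h.\tag{4.7}
$$

**LEMMA 4.2** We have $\varepsilon_h=o(h)$. Under (R) we have $\varepsilon_h\le C(h^{3/2}+h^{2\tau})$.

*Proof.* By density of $H^4$ in $H^3$ we have $\vartheta_h\to0$. Since $2\tau>1$, the first claim follows.

Under (R), the function $U=\Delta Y$ is Lipschitz, and $\Delta U$ is a finite measure by (2.6). Hence
$$
\|\nabla(U-U^h)\|^2\le2\|U-U^h\|_{L_\infty}|\Delta U|(\mathbb R^d)\le Ch,\qquad
\|\Delta U^h\|^2\le\|\Delta U^h\|_{L_\infty}\|\Delta U^h\|_{L_1}\le Ch^{-1}.
$$
All supports lie in a fixed compact set, so these bounds give $\vartheta_h\le Ch^{1/2}$. $\square$

**LEMMA 4.3** There exists $y_h^*\in K_h$ that agrees with $\bar y$ at the vertices in $G_0$ and satisfies
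$$
\|\bar u+L_hy_h^*\|+\|\bar y-y_h^*\|\le C\varepsilon_h,\tag{4.8}
$$
$$
\Big|a_h(y_h^*,v)-(y_d,v)+\int v\,d\lambda\Big|\le C\varepsilon_h\|v\|_h\qquad\forall v\in\mathring V_h.\tag{4.9}
$$

*Proof.* **Step 1.** We first show that
$$
\|\bar u-R_h\bar u\|\le C\varepsilon_h.\tag{4.10}
$$
Let $U=\Delta Y$. The function $\bar u+U=-\Delta((1-\chi_2)\bar y)$ belongs to $\mathring E$ by (2.1) and (2.6), so (4.1) applies to it. To treat $U$, let $z\in\mathring E$ solve $-\Delta z=U-R_hU$. Galerkin orthogonality and (4.2) give
$$
\|U-R_hU\|^2=\big(\nabla(U-I_hU^h),\nabla(z-R_hz)\big)\le C\vartheta_hh\,\|U-R_hU\|.
$$
This proves (4.10).

**Step 2.** Define $\tilde y_h\in I_hg+\mathring V_h$ by $-L_h\tilde y_h=R_h\bar u$. Then
$$
(\nabla(\tilde y_h-R_h\bar y),\nabla v)=\langle R_h\bar u,v\rangle-(\bar u,v)\qquad\forall v\in\mathring V_h.
$$
So $|\tilde y_h-R_h\bar y|_{H^1(\Omega)}\le C\varepsilon_h$ by (3.1) and (4.10). With (4.3) and (4.4) we obtain
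$$
\|\tilde y_h-\bar y\|\le C\varepsilon_h,\qquad\|\tilde y_h-\bar y\|_{L_\infty(\Omega)}\to0.\tag{4.11}
$$
For $v\in\mathring V_h$ we have $\langle L_h\tilde y_h,L_hv\rangle=(\nabla R_h\bar u,\nabla v)=(\nabla\bar u,\nabla v)$. Hence (2.2) gives
$$
a_h(\tilde y_h,v)-(y_d,v)+\int v\,d\lambda=(\tilde y_h-\bar y,v).\tag{4.12}
$$

**Step 3.** Let $\zeta=I_h\bar y-\tilde y_h\in\mathring V_h$, so that $\|\zeta\|\le C\varepsilon_h$. For $v$ as in Lemma 4.1,
$$
(\nabla\zeta,\nabla v)=(\nabla(I_hY-Y),\nabla v)+(\bar u-R_h\bar u,v)+\big[(R_h\bar u,v)-\langle R_h\bar u,v\rangle\big].
$$
We bound the first term by (4.5), applied to $Y-Y^h$ with $m=3$ and to $Y^h$ with $m=4$. The second term is bounded by (4.10). For the third, let $f=-\Delta Y^h$. Then $\|R_h\bar u-I_hf\|_{L_2(\operatorname{supp}v)}\le C\varepsilon_h$ by (4.7) and (4.10), and (4.6) applies to $f$. Altogether,
$$
|(\nabla\zeta,\nabla v)|\le C\varepsilon_h\|v\|.\tag{4.13}
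$$

**Step 4.** We have $|A_{pq}|\le Ch^{d-2}$ in $G$. Therefore (4.13) implies
$$
|I_h(\chi_1\zeta)|^2_{H^1(\Omega)}=(\nabla\zeta,\nabla I_h(\chi_1^2\zeta))-\tfrac12\sum_{p,q}A_{pq}\big(\chi_1(p)-\chi_1(q)\big)^2\zeta(p)\zeta(q)\le C\varepsilon_h^2.\tag{4.14}
$$
For an arbitrary $v\in\mathring V_h$,
$$
\begin{aligned}
(\nabla I_h(\chi_0\zeta),\nabla v)={}&(\nabla\zeta,\nabla I_h(\chi_0v))+\sum_{p,q}A_{pq}\,v(p)\big(\chi_0(q)-\chi_0(p)\big)\big(\zeta(q)-\zeta(p)\big)\\
&+\sum_pv(p)\zeta(p)\sum_qA_{pq}\chi_0(q).
\end{aligned}
$$
The first two terms are bounded by $C\varepsilon_h\|v\|$, by (4.13) and (4.14). So is the third: the rows of $(A_{pq})$ annihilate affine functions, so the inner sum is $O(h^d)$. By (3.2),
$$
\|I_h(\chi_0\zeta)\|_h\le C\varepsilon_h.\tag{4.15}
$$

Now set $y_h^*=\tilde y_h+I_h(\chi_0\zeta)$. At every vertex,
$$
y_h^*(p)=\bar y(p)+(1-\chi_0(p))(\tilde y_h-\bar y)(p).
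$$
Since $w$ has a positive minimum on $\bar\Omega\setminus G_0$, (4.11) shows that $y_h^*\in K_h$. The estimates (4.8) and (4.9) follow from (4.10)–(4.12) and (4.15). $\square$

### 4.3 Local approximation by affine functions

Fix $\bar r>0$ such that $B(x,2\bar r)\subset G_0$ for all $x\in\mathfrak C$.

**LEMMA 4.4** For each $v\in\mathring V_h$ there is $F\in L_2(G_0)$ with $\|F\|_{L_2(G_0)}\le C\|v\|_h$ such that
$$
\min_{a\ \rm affine}\|v-a\|_{L_\infty(B(x,r))}\le r^{2-d/2}\|F\|_{L_2(B(x,2r))}\qquad\forall x\in\mathfrak C,\ h\le r\le\bar r .
$$

*Proof.* We use the lifting from Brenner *et al.* (2020, Section 4.2). Let $f\in\mathring V_h$ satisfy $(f,\xi)=(\nabla v,\nabla\xi)$ for all $\xi\in\mathring V_h$, and let $z\in\mathring E$ solve $-\Delta z=f$. Then $v=R_hz$ and $\|\Delta z\|\le C\|v\|_h$. By (4.2), the function
$$
F_0=|D^2z|+h^{-1}|\nabla(v-I_hz)|
$$
satisfies $\|F_0\|_{L_2(G_0)}\le C\|v\|_h$.

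By the Bramble–Hilbert lemma there is an affine $a$ with $|z-a|\le Cr^{2-d/2}\|F_0\|_{L_2(B(x,2r))}$ on $B(x,2r)$. The same bound then holds for $|I_hz-a|$ on $B(x,r)$. Morrey's inequality and an inverse estimate give
$$
\operatorname*{osc}_{B(x,r)}(v-I_hz)\le Cr^{1-d/4}\|\nabla(v-I_hz)\|_{L_4(B(x,r))}\le C(rh)^{1-d/4}\|F_0\|_{L_2(B(x,2r))}.
$$
Since $h\le r$, we can take $F=CF_0$. $\square$

### 4.4 Lattice points in thin ellipsoids

We say that a set $K$ *covers* if $K+h\Lambda=\mathbb R^d$.

**LEMMA 4.5** Let $K=-K$ be compact and convex. If $K$ covers, then every $x\in\mathbb R^d$ is a convex combination of points of $(b_h+h\Lambda)\cap(x+2K)$.

*Proof.* Every translate of $K$ contains a point of $b_h+h\Lambda$. If the claim fails, there is a linear functional $\ell$ with $\ell(p-x)>0$ for all such points $p$ in $x+2K$. Let $z$ maximize $\ell$ on $K$. The set $x-z+K\subset x+2K$ contains a point $p$ of $b_h+h\Lambda$, and $\ell(p-x)\le0$. This is a contradiction. $\square$

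For a unit vector $n$ and $0<r\le1$, let
$$
K(n,r)=\Big\{z:\ \frac{|z-(n\cdot z)n|^2}{r^2}+\frac{(n\cdot z)^2}{r^3}\le1\Big\}.
$$
Let $\mathcal R_h(r)$ be the set of those $n$ for which $K(n,r)$ does not cover. This set is open and symmetric, and it shrinks as $r$ grows. We denote the normalized measure on the unit sphere by $\sigma$.

**LEMMA 4.6** The set $\mathcal R_h(r)$ is empty for $r\ge h^{2/3}$. For all $r$,
$$
\sigma(\mathcal R_h(r))\le Ch^dr^{-d-1/2}.\tag{4.16}
$$

*Proof.* The ellipsoid $K(n,r)$ contains $B(0,r^{3/2})$, and $B(0,h)$ covers. This proves the first claim.

For the second we use the transference theorem of Banaszczyk (1993): for any lattice in $\mathbb R^d$, the covering radius times the length of a shortest nonzero dual vector is at most $d/2$.

Write $K(n,r)=TB(0,1)$ with $T$ symmetric and positive definite. If $n\in\mathcal R_h(r)$, then $hT^{-1}\Lambda$ has covering radius greater than $1$. So there is $k\in\Lambda^*\setminus\{0\}$ with $|Tk|\le dh/2$, and hence
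$$
|k|\le Chr^{-3/2},\qquad|k-(n\cdot k)n|\le Ch/r .
$$
For fixed $k$, the second inequality confines $n$ to a set of measure at most $C(h/(r|k|))^{d-1}$. Since $\sum_{0<|k|\le X}|k|^{1-d}\le CX$ for all $X>0$, summing over $k$ gives (4.16). $\square$

## 5. Convergence analysis

### 5.1 An abstract error estimate

Let $e_h=\bar y_h-y_h^*\in\mathring V_h$ and $N_h=\|e_h\|_h$. Let $F_h$ be the function that Lemma 4.4 associates with $e_h$. By (3.2) and (4.8),
$$
\mathcal E_h\le C(N_h+\varepsilon_h),\qquad N_h\le C(\|\bar u-\bar u_h\|+\varepsilon_h).\tag{5.1}
$$
Taking $y=y_h^*$ in (3.3) and using (4.9), we obtain
$$
N_h^2\le\int e_h\,d\lambda+C\varepsilon_hN_h.\tag{5.2}
$$
At every vertex $p\in G_0$,
$$
e_h(p)\le w(p),\quad\text{with equality if and only if $p$ is active.}\tag{5.3}
$$

For $x\in\mathfrak C$ and $h\le r\le\bar r$, let $m_h(x,r)$ be the minimum of $\sum_p\omega_pw(p)$ over all representations $x=\sum_p\omega_pp$ of $x$ as a convex combination of vertices in $B(x,r)$. This function is lower semicontinuous in $x$ and nonincreasing in $r$. The vertices of an element containing $x$ show that $0\le m_h(x,r)\le Ch^2$. The gain over first order comes from using vertices that are farther from $x$ but have a smaller gap.

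**LEMMA 5.1** For every Borel set $S\subset\mathfrak C$ and $h\le r\le\bar r$,
$$
\int_Se_h\,d\lambda\le\int_Sm_h(x,r)\,d\lambda(x)+Cr^{2-d/2}\Big(\int_S\lambda(B(x,4r))\,d\lambda(x)\Big)^{1/2}N_h .
$$

*Proof.* Affine functions commute with convex combinations. So Lemma 4.4 and (5.3) give
$$
e_h(x)\le m_h(x,r)+2r^{2-d/2}\|F_h\|_{L_2(B(x,2r))}\qquad\forall x\in\mathfrak C.
$$
If $x\in B(z,2r)$, then $B(z,2r)\subset B(x,4r)$. By Fubini's theorem,
$$
\int\frac{\|F_h\|^2_{L_2(B(x,2r))}}{\lambda(B(x,4r))}\,d\lambda(x)=\int_{G_0}F_h(z)^2\int_{B(z,2r)}\frac{d\lambda(x)}{\lambda(B(x,4r))}\,dz\le\|F_h\|^2_{L_2(G_0)}\le CN_h^2 .
$$
The lemma follows from the Cauchy–Schwarz inequality. $\square$

### 5.2 Concrete error estimates

The first result uses neither (R) nor (S).

**THEOREM 5.2** Suppose that
$$
\Lambda^*\cap\operatorname{range}A(x)=\{0\}\quad\text{for $\lambda$-almost every }x.\tag{5.4}
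$$
Then $\mathcal E_h=o(h)$. Condition (5.4) holds for almost every $Q\in SO(d)$. If $d=2$, it holds for all but countably many $Q$.

*Proof.* Let $\phi\in C_c^\infty(\mathbb R^d)$ be even and nonnegative, with $\phi*\phi\ge1$ on $B(0,4)$. By Plancherel's theorem,
$$
\int\lambda(B(x,4r))\,d\lambda(x)\le r^{-d}\|\lambda*\phi(\cdot/r)\|^2_{L_2(\mathbb R^d)}=Cr^{d-2}\int r^2|\hat\phi(r\xi)|^2|\hat\lambda(\xi)|^2\,d\xi .
$$
For $r\le1$ we have $r^2|\hat\phi(r\xi)|^2\le C(1+|\xi|^2)^{-1}$. Since $\lambda\in H^{-1}(\mathbb R^d)$, dominated convergence shows that the right-hand side is $o(r^{d-2})$.

Fix $M\ge1$ and apply Lemma 5.1 with $S=\mathfrak C$ and $r=Mh$. Together with (5.2) and Lemma 4.2, this gives
$$
N_h^2\le2\int m_h(x,Mh)\,d\lambda(x)+o(h^2).
$$
Along any sequence $h\to0$, the bound $m_h\le Ch^2$ and Fatou's lemma yield
$$
\limsup h^{-2}N_h^2\le2\int m^M\,d\lambda,\qquad\text{where } m^M(x)=\limsup h^{-2}m_h(x,Mh)\le C .
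$$
By (5.1) and dominated convergence, it suffices to show that $m^M(x)\to0$ as $M\to\infty$, for $\lambda$-almost every $x$.

Let $x$ satisfy (2.3) and (5.4). No nonzero element of $\Lambda^*$ is orthogonal to $\ker A(x)$, so $\ker A(x)+\Lambda$ is dense in $\mathbb R^d$ by Kronecker's theorem. Let $0<\delta<1$. By compactness of $\mathbb R^d/\Lambda$ there is $M'$ such that
$$
K=\big(\ker A(x)\cap B(0,M')\big)+B(0,\delta)
$$
satisfies $K+\Lambda=\mathbb R^d$. Thus $hK$ covers. By (2.3) we have $w\le C\delta^2h^2+o(h^2)$ on $x+2hK$. Lemma 4.5 gives $m^M(x)\le C\delta^2$ for $M\ge2M'+2$, as required.

It remains to examine (5.4). Since $A(x)$ is singular, for each $k\in\Lambda_0^*\setminus\{0\}$ the set $\{Q:Qk\in\operatorname{range}A(x)\}$ has Haar measure zero. Fubini's theorem shows that (5.4) holds for almost every $Q$.

If $d=2$, at most countably many lines occur as $\operatorname{range}A(x)$ on a set of positive $\lambda$-measure. Condition (5.4) can fail only if $Q$ maps some $k$ into one of these lines, and there are at most countably many such $Q$. $\square$

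Under (R), let $r_j=2^jh$ and define
$$
\Theta_h(Q)=\sum_{j\ge0,\ r_j<h^{2/3}}r_j^{3/2}\,\lambda\big(\{x\in\mathfrak C_+:n(x)\in\mathcal R_h(r_j)\}\big)^{1/2}.
$$
This quantity depends on the mesh only through the lattice $hQ\Lambda_0$.

**THEOREM 5.3** Under (R) we have
$$
\mathcal E_h\le C\big(h^{3/2}+h^{2\tau}+\Theta_h(Q)\big).\tag{5.5}
$$
Moreover:

(a) If $\lambda(\mathfrak C_+)=0$, in particular if $\mathfrak C$ is the closure of its interior, then $\Theta_h(Q)=0$ for all $Q$.

(b) With respect to Haar measure, $\|\Theta_h\|_{L_2(SO(d))}\le Ch^\gamma$.

(c) If (S) holds and the Gaussian curvature of $\Gamma$ vanishes nowhere, then $\Theta_h(Q)\le Ch^\gamma$ for all $Q$.

*Proof.* Let
$$
\begin{aligned}
S_0&=(\mathfrak C\setminus\mathfrak C_+)\cup\{x\in\mathfrak C_+:n(x)\notin\mathcal R_h(r_0)\},\\
S_j&=\{x\in\mathfrak C_+:n(x)\in\mathcal R_h(r_{j-1})\setminus\mathcal R_h(r_j)\}\qquad(j\ge1,\ r_{j-1}<h^{2/3}).
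\end{aligned}
$$
By Lemma 4.6 these sets partition $\mathfrak C$ up to a $\lambda$-null set.

We claim that $m_h(x,2r_j)\le Cr_j^3$ on $S_j$. If $x\notin\mathfrak C_+$, then $w\le Ch^3$ on an element containing $x$. Otherwise $K(n(x),r_j)$ covers, and $w\le Cr_j^3$ on $x+2K(n(x),r_j)$ by (2.5). The claim then follows from Lemma 4.5.

Put $t_j=r_j^{3/2}\lambda(S_j)^{1/2}$. Lemma 5.1 with $r=2r_j$, together with (2.4), gives
$$
\int_{S_j}e_h\,d\lambda\le C(t_j^2+t_jN_h).
$$
Summing over $j$ and using (5.2), we find
$$
N_h\le C\Big(\varepsilon_h+\sum_jt_j\Big)\le C\big(\varepsilon_h+h^{3/2}+\Theta_h(Q)\big).
$$
Now (5.5) follows from (5.1) and Lemma 4.2. Part (a) is immediate.

For (b), note that rotating the lattice by $Q$ rotates $\mathcal R_h(r)$ by $Q$. So the mean over $Q$ of $\lambda(\{x\in\mathfrak C_+:n(x)\in\mathcal R_h(r)\})$ equals $\lambda(\mathfrak C_+)\,\sigma(\mathcal R_h(r))$.

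For (c), the Gauss map of the compact hypersurface $\Gamma$ is a local diffeomorphism, and $\rho$ is bounded. So the same $\lambda$-measure is at most $C\sigma(\mathcal R_h(r))$ for every $Q$.

By (4.16), and Minkowski's inequality in case (b), it remains in both cases to bound
$$
\sum_{r_j<h^{2/3}}\min\big(r_j^{3/2},\ h^{d/2}r_j^{5/4-d/2}\big).
$$
For $d=2$ this is at most $h\sum_{r_j<h^{2/3}}r_j^{1/4}\le Ch^{7/6}$. For $d=3$ it is at most
$$
\sum_{r_j\le h^{6/7}}r_j^{3/2}+h^{3/2}\sum_{r_j>h^{6/7}}r_j^{-1/4}\le Ch^{9/7}.\qquad\square
$$

## 6. Lower bounds

In this section we assume (S). We will show that wherever $e_h$ is nearly affine, the active vertices leave holes along $\Gamma$. The discrete problem cannot reproduce $\lambda$ in these holes.

### 6.1 The active vertices

Let $x_*\in\Gamma$ satisfy $\kappa(x_*)\rho(x_*)>0$ and one of the following conditions.

- **(H2)** $d=2$, the normal $n(x_*)$ is parallel to some $k\in\Lambda^*\setminus\{0\}$, and the curvature vanishes at $x_*$ to order exactly $m-1$, where $m\ge1$. The case $m=1$ means nonzero curvature.
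- **(H3)** $d=3$ and the Gaussian curvature at $x_*$ is nonzero.

Let $\Gamma_*$ be a small neighborhood of $x_*$ in $\Gamma$. We choose it so that, near its closure, $\kappa$ and $\rho$ are bounded away from zero, and so is the Gaussian curvature in case (H3). We now choose a radius $r$ and a set $\Sigma_h\subset\Gamma_*$, whose surface measure we denote by $|\Sigma_h|$.

In case (H3) we take
$$
r=Mh^{6/7},\qquad\Sigma_h=\{x\in\Gamma_*:n(x)\notin\mathcal R_h(r)\}.
$$
By (4.16) we have $|\Gamma_*\setminus\Sigma_h|\le CM^{-7/2}$. We fix $M$ so large that
$$
|\Sigma_h|\ge c.\tag{6.1}
$$

In case (H2) let $t$ be a unit vector orthogonal to $k$, and take
$$
r=h^{2/3},\qquad\Sigma_h=\{x\in\Gamma_*:Mh^{1/3}\le|n(x)\cdot t|\le2Mh^{1/3}\}.
$$
For $x\in\Sigma_h$ we have $\partial_t^2w(x)=\kappa(x)(n(x)\cdot t)^2\ge cM^2r$. Since $D^2w$ is Lipschitz, we can fix $M$ so large that
$$
\partial_t^2w\ge18r\quad\text{on }B(x,r)\qquad\forall x\in\Sigma_h.\tag{6.2}
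$$
In terms of the arc length $s$ measured from $x_*$, we have $n\cdot t=c_*s^m+O(|s|^{m+1})$ with $c_*\ne0$. Hence
$$
|\Sigma_h|\ge ch^{1/(3m)}.\tag{6.3}
$$

In both cases $h=o(r)$, and $K(n(x),r)$ covers for every $x\in\Sigma_h$.

**LEMMA 6.1** There is an integer $J$ such that the following holds for each $\theta\in(0,1)$ and all $h\le h_0(\theta)$. Let $x\in\Sigma_h$, and suppose that $|e_h-a|\le\theta^2r^3$ on $B(x,3r)$ for some affine function $a$. Then the active vertices in $B(x,r)$ are contained in $J$ balls of radius $\theta r$.

*Proof.* Write $n=n(x)$, $\kappa=\kappa(x)$, $K=K(n,r)$ and $f=w-a$. By (5.3), in $B(x,3r)$ we have
$$
f\ge-\theta^2r^3\ \text{ at all vertices},\qquad f\le\theta^2r^3\ \text{ at active vertices}.\tag{6.4}
$$
By (2.5), the polynomial $P(z)=\frac\kappa2(n\cdot(z-x))^2-a(z)$ satisfies $|f-P|\le Cr^3$ on $B(x,3r)$.

Let $p,p'\in B(x,r)$ be active, and let $z$ be their midpoint. Then
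$$
P(z)=\tfrac12\big(P(p)+P(p')\big)-\tfrac\kappa8\big(n\cdot(p-p')\big)^2\le Cr^3-\tfrac\kappa8\big(n\cdot(p-p')\big)^2 .
$$
By Lemma 4.5 we can also write $z=\sum_q\omega_qq$ as a convex combination of vertices $q\in z+2K\subset B(x,3r)$. Therefore
$$
P(z)=\sum_q\omega_qP(q)-\tfrac\kappa2\sum_q\omega_q\big(n\cdot(q-z)\big)^2\ge-Cr^3 .
$$
These two estimates imply
$$
|n\cdot(p-p')|\le C_1r^{3/2},\tag{6.5}
$$
where $C_1$ does not depend on $\theta$, $a$, $x$ or $h$.

*Case (H3).* By (6.5), the active vertices in $B(x,r)$ lie in one translate of $(C_1+2)K$. Since $K$ covers, it contains a measurable fundamental domain $D$ of $h\Lambda$. The translates of $D$ by these vertices are disjoint and lie in one translate of $(C_1+3)K$. Comparing volumes, we see that there are at most $Cr^{7/2}h^{-3}=CM^{7/2}$ such vertices.

*Case (H2).* The vertices lie on the parallel lines $k\cdot(z-b_h)\in h\mathbb Z$. Since $\Lambda$ contains a nonzero vector orthogonal to $k$, consecutive vertices on such a line are at most $Ch$ apart. By (6.5) and the definition of $\Sigma_h$,
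$$
|k|^{-1}|k\cdot(p-p')|\le|n\cdot(p-p')|+|n\cdot t|\,|p-p'|\le(C_1+4M)h .
$$
So the active vertices in $B(x,r)$ lie on at most $J$ of these lines, with $J$ independent of $\theta$.

Suppose two of them, $p$ and $p'$, lie on the same line at distance $s>\theta r$. For small $h$, the middle third of the segment between them contains a vertex $q$. By (6.2) and (6.4),
$$
-\theta^2r^3\le f(q)\le\theta^2r^3-9r\,|q-p|\,|q-p'|\le\theta^2r^3-2rs^2 .
$$
This contradicts $s>\theta r$. Hence one ball of radius $\theta r$ suffices for each line. $\square$

### 6.2 Exact orders of convergence

**THEOREM 6.2** Assume (S), and let $x_*\in\Gamma$ satisfy $\kappa(x_*)\rho(x_*)>0$. Then
$$
\|\bar u-\bar u_h\|\ge
\begin{cases}
ch^{1+1/(6m)}-Ch^{2\tau}&\text{under (H2)},\\[2pt]
ch^{9/7}-Ch^{2\tau}&\text{under (H3)}.
\end{cases}
$$

*Proof.* For $x\in\Gamma$, the set $\Gamma\cap B(x,r/2)$ has measure at least $cr^{d-1}$. Any $J$ balls of radius $2\theta r$ meet $\Gamma$ in measure at most $CJ(\theta r)^{d-1}$. Fix $\theta<\frac12$ so small that the second number is less than the first. Then, whenever Lemma 6.1 applies at $x$, there is $x'\in\Gamma\cap B(x,r/2)$ such that
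$$
B(x',\theta r)\text{ contains no active vertex.}\tag{6.6}
$$

Let $\{x_1,\dots,x_L\}$ be a maximal $13r$-separated subset of $\Sigma_h$. The balls $B(x_i,6r)$ are disjoint, and $L\ge c|\Sigma_h|r^{1-d}$ by maximality. We claim that
$$
N_h+\varepsilon_h\ge cL^{1/2}r^{1+d/2}.\tag{6.7}
$$

Suppose first that at least half of the indices satisfy
$$
(3r)^{2-d/2}\|F_h\|_{L_2(B(x_i,6r))}>\theta^2r^3.\tag{6.8}
$$
Then $CN_h^2\ge\|F_h\|^2_{L_2(G_0)}\ge cLr^{d+2}$, which gives (6.7).

Otherwise (6.8) fails for at least $L/2$ indices. By Lemmas 4.4 and 6.1, each of these indices yields a point $x_i'$ satisfying (6.6). Let $\phi_0\ge0$ be smooth, supported in $B(0,1)$ and equal to $1$ on $B(0,\frac12)$. Summing over these indices, put
$$
\phi=\sum_i\phi_0\Big(\frac{\cdot-x_i'}{\theta r}\Big),\qquad v=I_h\phi .
$$
The function $v$ vanishes at every active vertex. So $\bar y_h\pm\delta v\in K_h$ for small $\delta>0$, and (3.3) gives $a_h(\bar y_h,v)=(y_d,v)$. Together with (4.9) and (4.4), this implies
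$$
\int v\,d\lambda\le(N_h+C\varepsilon_h)\|v\|_h\le C(N_h+\varepsilon_h)L^{1/2}r^{d/2-2}.
$$
On the other hand, $v\ge0$, and $v=1$ on each $B(x_i',\theta r/4)$ because $h=o(r)$. Since $\rho$ is bounded below there, $\int v\,d\lambda\ge cLr^{d-1}$. This proves (6.7) in the second case.

Combining (6.7), (5.1) and Lemma 4.2, we arrive at
$$
\|\bar u-\bar u_h\|\ge c|\Sigma_h|^{1/2}r^{3/2}-C(h^{3/2}+h^{2\tau}).
$$
We now insert the value of $r$ and (6.1) or (6.3). The term $h^{3/2}$ is of higher order and can be absorbed. $\square$

We can now state the main result.

**THEOREM 6.3** Assume (S) and $2\tau>\gamma$. Suppose that the Gaussian curvature of $\Gamma$ vanishes nowhere and that $\kappa\rho>0$ at some point of $\Gamma$. Then, for both methods and for every family of meshes as in Section 3.1,
$$
ch^{7/6}\le\|\bar u-\bar u_h\|\le Ch^{7/6}\quad(d=2),\qquad
ch^{9/7}\le\|\bar u-\bar u_h\|\le Ch^{9/7}\quad(d=3).
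$$

*Proof.* The upper bounds follow from Lemma 2.3 and Theorem 5.3(c). For $d=3$ the lower bound is Theorem 6.2.

For $d=2$, the normal sweeps out an interval of directions on the open subset $\{\kappa\rho>0\}$ of $\Gamma$. The directions of the vectors in $\Lambda^*$ are dense. So some point of this subset satisfies (H2) with $m=1$, and Theorem 6.2 applies. $\square$

The condition $2\tau>\gamma$ holds for convex domains and for graded meshes in two dimensions. It also holds for quasi-uniform meshes on the L-shaped domains of Brenner *et al.* (2020), where $2\tau$ can be any number less than $\frac43$.

### 6.3 Exact solution of the state equation

Let $\hat y_h$ minimize $\frac12\|y-y_d\|^2+\frac\beta2\|\Delta y\|^2$ over all $y\in g+\mathring E$ that satisfy $y\le\psi$ at the vertices of $\mathcal T_h$. Let $\hat u_h=-\Delta\hat y_h$.

**THEOREM 6.4** Theorems 5.2, 5.3, 6.2 and 6.3 hold with $(\hat y_h,\hat u_h)$ in place of $(\bar y_h,\bar u_h)$. The terms $h^{2\tau}$ and the condition on $\tau$ can then be omitted.

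*Proof.* Replace $\mathring V_h$ by $\mathring E$, the form $a_h(y,v)$ by $(y,v)+\beta(\Delta y,\Delta v)$, and $y_h^*$ by $\bar y$. By (2.2), Lemma 4.3 holds with $\varepsilon_h=0$. Lemma 4.4 holds with $F=C|D^2v|$, by the Bramble–Hilbert lemma and interior regularity. In the proof of Theorem 6.2 we take $v=\phi$. The remaining arguments in Sections 5 and 6 are unchanged. $\square$

## 7. Examples

**EXAMPLE 7.1** Every smooth closed hypersurface $\Gamma\subset\Omega$ occurs as a contact set with $\kappa\rho>0$. Let $g=0$, $\psi=1$ and $s=\operatorname{dist}(\cdot,\Gamma)$. Choose $w$ smooth and positive on $\bar\Omega\setminus\Gamma$, with $w=1$ near $\partial\Omega$ and $w=s^2+s^3$ near $\Gamma$. Put
$$
\bar y=1-w,\qquad y_d=\bar y+\beta\Delta^2\bar y\quad\text{on }\Omega\setminus\Gamma .
$$
Then $y_d$ is bounded and (2.2) holds with $\lambda=12\beta\,dS$. So $\bar y$ is the optimal state, $\mathfrak C=\Gamma$, $\kappa=2$ and $\rho=12\beta$.

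If $\Omega$ is a square or a cube and $\Gamma$ is a circle or a sphere, Theorem 6.3 gives the exact order $h^{7/6}$ or $h^{9/7}$. This happens although $\bar u$ is Lipschitz and piecewise smooth, so that $\|\bar u-I_h\bar u\|=O(h^{3/2})$.

**EXAMPLE 7.2** Let $\Omega=(-2,2)^2$ and $\Lambda=\mathbb Z^2$, and take $\Gamma=\{x_1^{2l}+x_2^{2l}=1\}$ in Example 7.1. Only countably many points of $\Gamma$ have a rational normal. So (5.4) holds and the error is $o(h)$.

The point $(0,1)$ satisfies (H2) with $m=2l-1$, so the error is at least $ch^{1+1/(12l-6)}$. Thus under (5.4) the conclusion $o(h)$ cannot be replaced by $O(h^{1+\delta})$ for any fixed $\delta>0$, even for analytic convex curves.

**EXAMPLE 7.3** In Examples 7.1 and 7.5 of Brenner *et al.* (2020), the domain is convex, $\mathfrak C$ is the closed unit ball, and $\nabla\bar u$ jumps across $\partial\mathfrak C$. On the meshes of Section 3.1, Theorem 5.3(a) gives $\|\bar u-\bar u_h\|\le Ch^{3/2}$, which is the order observed there.

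This order is exact. Near $\mathfrak C$, the element faces lie in finitely many families of parallel hyperplanes with spacing at least $ch$. Take a piece of the sphere that is uniformly transversal to all of them and on which the jump is bounded below. For small fixed $\theta$, at least half of this piece is at distance more than $\theta h$ from the hyperplanes. So there are at least $ch^{1-d}$ disjoint balls of radius $\theta h$, centered on the piece, each lying in a single element. On each ball the $L_2$ distance from $\bar u$ to the affine functions is at least $ch^{1+d/2}$. Hence $\|\bar u-\bar u_h\|\ge ch^{3/2}$.

## 8. Concluding remarks

The controls in Examples 7.1 and 7.3 have the same regularity, and both free boundaries can be spheres. Nevertheless the order of convergence is $\frac76$ or $\frac97$ in the first case and $\frac32$ in the second. By Theorem 6.4, the loss is caused by imposing the constraint only at the vertices, and it persists when the state equation is solved exactly. This is relevant to the design of higher order methods that keep simple box constraints at the vertices.

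Our analysis requires translation invariance near the contact set, so it does not cover unstructured meshes or meshes fitted to $\Gamma$. The lower bounds concern the control only, and we do not claim that the upper bounds for the state are sharp. We have not determined whether $h^{-\gamma}\|\bar u-\bar u_h\|$ has a limit in the setting of Theorem 6.3, and we report no computations.
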